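\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\{0,1\}^*}
\newcommand{\XI}{\{0,1\}^\infty}
\newcommand{\hp}{\emptyset'}
\newcommand{\Mo}{M^{\circ}}

\begin{document}

\title{The power sum and the Tsallis entropy of\\
a continuous universal probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tadaki proved that, for computable $q\ge1$, the first $n$ bits of the
$q$th power sum of a universal probability have program-size
complexity at least $n/q-O(1)$. We determine how far this bound
improves for the continuous universal probabilities of Solomonoff and
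Levin. For computable $q>1$, these bits have plain complexity at least
$n/q-L(n)-O(1)$ even when $n$ and the halting problem are given. Here
$2^{-L(n)}$ is, up to a constant factor, the probability that a
universal monotone machine prints exactly $n$ bits. We construct one
continuous universal probability which attains this bound for every
computable $q>1$. It shows that Tadaki's bound itself can fail, by
$\log n$, relative to the halting problem. For computable $q\in(0,1]$,
in contrast, the normalized power sum is always $2$-random. In both
ranges we characterize the real numbers which occur as power sums, and
we apply the results to the Tsallis entropy.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In algorithmic information theory, the randomness of a real number
$\alpha$ is measured by the program-size complexity $K(\alpha_n)$ of
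its first $n$ bits. Tadaki \cite{T08} applied this measure to the
entropies of a universal probability $m$ on the finite binary strings.
His central quantity is the power sum $\alpha=\sum_s m(s)^q$. It
diverges for $0<q<1$, and for computable $q\ge1$ it satisfies
\begin{equation}\label{tadaki}
  K(\alpha_n)\ge n/q-O(1).
\end{equation}
In this discrete setting \eqref{tadaki} cannot be improved, since every
left-computable $\alpha\in(0,1)$ which satisfies it is such a power sum
\cite[Theorem 4.6]{T08b}.

The theory has a second kind of universal probability, the continuous
one $M$ of Solomonoff and Levin \cite{S64,ZL70}, where $M(x)$ is the
weight of all sequences beginning with $x$. Its power sum is obtained
by summing over the strings of one length and letting the length grow.
The limit can be approximated from above using the halting problem
$\hp$. One may therefore expect \eqref{tadaki} to improve by a full
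Turing jump, that is, to hold for the complexity $K'$ relative to
$\hp$.

The closest earlier work concerns $q=1$. Continuing \cite{BDC01},
Barmpalias, Cenzer, and Porter \cite[Theorem 1.5]{BCP17a} showed that
the probabilities of infinite output of universal monotone machines are
exactly the $2$-random numbers in $(0,1)$ which are right-computable in
$\hp$. They also showed that the probability of an infinite computable
output can be $1/2$ \cite{BCP17b}. Their machines are universal by
adjunction. As in \cite{T08}, we define universality by domination,
which gives a larger class \cite{WSH11}.

In this paper, we find the exact extent of the improvement. It is
governed by a function $L$ which lies between $K'$ and $K$. Write $C'$
for plain complexity relative to $\hp$. For computable $q$ we show the
following:
(i) If $q>1$, then the power sum $\alpha$ of every $M$ satisfies
\begin{equation}\label{main}
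  C'(\alpha_n\mid n)\ge n/q-L(n)-O(1).
\end{equation}
This implies \eqref{tadaki} with the unbounded term $K(n)-L(n)$ added
to its right-hand side.
(ii) A single $M$ attains equality in \eqref{main} for every computable
$q>1$. For this $M$ we have $K'(\alpha_n)\le n/q-\log n$ infinitely
often, so the expected improvement by a full jump is false.
(iii) If $0<q\le1$, then the normalized power sum of every $M$ is
$2$-random.
(iv) Every $\alpha\in(0,1)$ which is right-computable in $\hp$ and
meets the condition in (i), respectively (iii), is the power sum of
some $M$.
(v) If $q>1$ and all atoms of $M$ have mass less than $q^{1/(1-q)}$,
then the Tsallis entropy of $M$ is $2$-random, and this threshold
cannot be raised.

The function $L$ enters through a counting theorem: for large $k$,
every $M$ has $\Theta(2^{k-L(k)})$ atoms of mass at least $2^{-k}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
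\section{Preliminaries}

We write $\X$ and $\XI$ for the sets of finite and infinite binary
strings, $\lambda$ for the empty string, and $x\preceq y$ if $x$ is a
prefix of $y$. Strings and natural numbers are identified in the usual
way. For $X\in\XI$, $X_n$ is its prefix of length $n$. For a real
number $\alpha$, $\alpha_n$ consists of the first $n$ binary digits of
its fractional part. The set of infinite extensions of $x$ is $[x]$,
and integrals over $\XI$ refer to the uniform measure. Logarithms are
to base two.

A \textit{tree} is a subset $G$ of $\X$ closed under prefixes. We write
$\partial G$ for the set of strings outside $G$ all of whose proper
prefixes are in $G$.

A function $f$ with values in $[0,\infty]$ is \textit{lower-computable}
if the relation $u<f(x)$, for rational $u$, is recursively enumerable
(r.e.). A real number is \textit{left-computable}
(\textit{right-computable}) if the set of rationals below (above) it is
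r.e. The words ``in $\hp$'' indicate relativization to the halting
problem. A bounded lower-computable function is computable in $\hp$.
Implicit constants may depend on the fixed objects $M$, $q$, and
$\alpha$.

\subsection{Algorithmic information theory}

We use the prefix-free complexity $K$, its relativization $K'$ defined
by an optimal computer $U'$ with oracle $\hp$, and the conditional
plain complexity
\[
  C'(x\mid n)=\min\{\abs{p} : V'(p,n)=x\},
\]
where $V'$ is optimal among the functions partial recursive in $\hp$.
See \cite{DH10} for background. The \textit{coding theorem} says that a
lower-computable $f$ with $\sum_x f(x)<\infty$ satisfies
$f(x)=O(2^{-K(x)})$. It holds in $\hp$ with $K'$ in place of $K$.

A real number $\alpha$ is \textit{$2$-random} if it is Martin-L\"of
random relative to $\hp$, or equivalently if $K'(\alpha_n)\ge n-O(1)$.
Following \cite{T02}, it is \textit{weakly Chaitin $D$-random} if
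$K(\alpha_n)\ge Dn-O(1)$, and \textit{$D$-compressible} if
$K(\alpha_n)\le Dn+o(n)$. We need the following known theorem in
relativized form.

\begin{theorem}[\cite{CHKW01,KS01,DHN02}]\label{solovay}
Let $\alpha$ and $\beta$ be right-computable in $\hp$, and let $\alpha$
be $2$-random.
\begin{enumerate}
\item $\kappa\alpha+\beta$ is $2$-random for every rational $\kappa>0$.
\item $\alpha-\eta\beta$ is right-computable in $\hp$ for every
  sufficiently small computable $\eta>0$.
\end{enumerate}
\end{theorem}

\subsection{Continuous universal probability}

For $\mu\colon\X\to[0,1]$, put $\mu^+(x)=\mu(x0)+\mu(x1)$. We call
$\mu$ a \textit{continuous semi-measure} if $\mu^+(x)\le\mu(x)$ for all
$x$.

\begin{definition}[continuous universal probability \cite{ZL70}]
A lower-computable continuous semi-measure $M$ is a continuous
universal probability if every lower-computable continuous semi-measure
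$\mu$ satisfies $c\mu\le M$ for some $c>0$.
\end{definition}

Throughout, $M$ denotes a continuous universal probability. The word
``continuous'' refers only to the sample space. For $X\in\XI$ put
$M(X)=\lim_n M(X_n)$, and call $X$ an \textit{atom} if this mass is
positive.

For $q>0$ put $\bar q=\max\{0,1-q\}$ and
\[
  Z_n(M,q)=2^{-\bar qn}\sum_{\abs{x}=n}M(x)^q .
\]
For $a,b\ge0$ we have $2^{-\bar q}(a^q+b^q)\le(a+b)^q$. Hence
$Z_n(M,q)$ is nonincreasing in $n$. Its limit $Z(M,q)$ is the
\textit{power sum} of $M$, and for all $N$,
\begin{multline}\label{loss}
  Z_N(M,q)-Z(M,q)\\
  \ge\sum_{\abs{x}\ge N}2^{-\bar q\abs{x}}
     \bigl(M(x)^q-M^+(x)^q\bigr).
\end{multline}
If $q$ is computable, then $Z_n(M,q)$ is computable in $\hp$ uniformly
in $n$, so $Z(M,q)$ is right-computable in $\hp$. It is positive,
because $M$ dominates the uniform measure and the point mass at
$0^\infty$.

For $q<1$, the normalization makes $Z(M,q)$ a Hellinger integral
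between $M$ and the uniform measure. For $q>1$ we have
\begin{equation}\label{atomsum}
  Z(M,q)=\sum_{X\in\XI}M(X)^q .
\end{equation}
Indeed, for $\eta>0$ the tree $\{x: M(x)\ge\eta\}$ has at most $1/\eta$
pairwise incomparable nodes, and so finitely many leaves and infinite
paths. For large $n$, its nodes of length $n$ correspond bijectively to
the atoms of mass at least $\eta$. The other strings of length $n$
contribute at most $\eta^{q-1}$ to $Z_n(M,q)$. Letting $n\to\infty$ and
then $\eta\to0$ gives \eqref{atomsum}. In particular, $Z(M,2)$ is the
probability that two independent samples from $M$ are the same infinite
string.

\subsection{The function $L$}

A \textit{tail} is a nonincreasing lower-computable function
$t\colon\N\to[0,1]$. If $f_0,f_1,\dotsc$ is an effective list of the
lower-computable functions from $\N$ to $[0,1]$, then
$t_i(k)=\sup_{j\ge k}f_i(j)$ is an effective list of the tails. Put
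\[
  \tau=\sum_i2^{-i-1}t_i,\qquad \nu(k)=\tau(k)-\tau(k+1).
\]
Then $\tau$ is a tail, and $\nu$ is positive and computable in $\hp$.

\begin{definition}
We fix a function $L\colon\N\to\N$, recursive in $\hp$, such that
$2^{-L(k)}\le\nu(k)\le2^{2-L(k)}$ for all $k$.
\end{definition}

Thus $\sum_k2^{-L(k)}\le1$, and every tail $t$ satisfies
\begin{equation}\label{tail}
  t(k)-t(k+1)=O(2^{-L(k)}).
\end{equation}
Apart from the value at $0$, tails are just the probabilities that a
monotone machine with random input prints at least $k$ bits. This gives
the description of $L$ in the abstract. Related complexities between
$K'$ and $K$, defined by program size for nonhalting computations, are
studied in \cite{BFNP05,FG06}.

\begin{lemma}\label{propL}
The following hold.
\begin{enumerate}
\item $K'(n)-O(1)\le L(n)\le K(n)+O(1)$.
\item $\abs{L(n+j)-L(n)}\le2\log(j+1)+O(1)$ for all $n,j\in\N$.
\item For computable $q\ge1$, both $L(\lfloor n/q\rfloor)$ and
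  $L(\lceil qn\rceil)$ are equal to $L(n)+O(1)$.
\item Both $L(n)-K'(n)-\log n$ and $K(n)-L(n)$ are unbounded above.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use the coding theorem in $\hp$, and \eqref{tail} for
$t(k)=\sum_{j\ge k}2^{-K(j)}$.

(ii) Apply \eqref{tail} to the tails $\sum_j(j+2)^{-2}\tau(k+j)$ and
$\sum_j(j+2)^{-2}\tau(\max\{k-j,0\})$.

(iii) Let $h$ be recursive, nondecreasing, and unbounded. The tail
$t(k)=\tau(\min\{n: h(n)\ge k\})$ satisfies
$t(k)-t(k+1)=\sum_{h(n)=k}\nu(n)$. So $L(h(n))\le L(n)+O(1)$. This
applies to $\lfloor n/q\rfloor$ and $\lceil qn\rceil$. Either
composition of these two maps differs boundedly from the identity, so
(ii) gives the reverse inequalities.

(iv) For $j\ge1$, let $n$ be the least positive integer with
$L(n)\ge j+\log n$. It exists since $\sum_n2^{-L(n)}$ converges, and
$K'(n)\le2\log j+O(1)$. This proves the first claim. For the second,
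let $n_j$ be least with $K(n_j)\ge j$. The relation $n_j\ge k$ is r.e.,
so $t(k)=\sum_{j:\,n_j\ge k}(j+2)^{-2}$ is a tail. Hence
$L(n_j)\le2\log(j+2)+O(1)$.
\end{proof}

The next lemma collects standard ways of removing the oracle. For
(iii), compare \cite{BHPS17}.

\begin{lemma}\label{limit}
The following hold.
\begin{enumerate}
\item If $Q\subset\X$ is r.e.\ in $\hp$, then $Q=\{x: v(x)<\infty\}$
  for some lower-computable $v\colon\X\to\N\cup\{\infty\}$.
\item If $\psi\colon\X\to\N$ is partial recursive in $\hp$, then there
  is a lower-computable $w\colon\X\to\N\cup\{\infty\}$ with
  $\psi(x)\le w(x)<\infty$ whenever $\psi(x)$ is defined.
\item If $z\in[0,1]$ is right-computable in $\hp$, then some tail
  converges to $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $x\in Q$ as $\exists a\,\forall b\,R(x,a,b)$ with $R$
recursive. Let $v(x)$ be the least such $a$, or $\infty$ if there is
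none.

(ii) For each $s$, run the computation of $\psi(x)$ for $s$ steps with
the stage $s$ approximation to $\hp$. Let $w(x)$ be the supremum of $0$
and all outputs obtained. If $\psi(x)$ is defined, almost all runs
output $\psi(x)$.

(iii) Write $z=\inf_iu_i$, where $u_i$ is the eventual value of a
recursive array $u_{i,s}$ of rationals in $[0,1]$. The tail
$t(k)=\sup_{s\ge k}\min_{i\le k}u_{i,s}$ is at least $z$, and for each
$i$ it is eventually at most $u_i$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The atoms of a continuous universal probability}

In this section, we count the atoms of $M$. We begin with a more
general theorem, which is also the source of our complexity lower
bounds. Domination directly makes $M$ large at chosen strings. To use
\eqref{loss}, we must also make $M$ small at their successors. For this
we move away from a string whenever $M$ commits weight to it. Making an
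opponent waste weight in this way is a familiar device in games on
semi-measures; see G\'acs \cite{G83}.

\begin{theorem}\label{force}
Let $G$ be an r.e.\ tree, and let $w\colon\X\to\N\cup\{\infty\}$ be
lower-computable. Then there is $c>0$ for which the following hold.
\begin{enumerate}
\item To the strings $r\in\partial G$ with $w(r)=\infty$ one can assign
  distinct atoms of $M$, of mass at least $c2^{-\abs{r}}$.
\item To the strings $r\in\partial G$ with $w(r)<\infty$ one can assign
  distinct strings $y_r$ with $\abs{y_r}\ge w(r)$,
  \[
    M(y_r)\ge c2^{-\abs{r}},\quad\text{and}\quad
    M^+(y_r)\le c2^{-\abs{r}-1}.
  \]
\item If $w$ is identically $0$, then in (ii) we have
  $\abs{y_r}=\abs{r}+\sum_{u\preceq r}J(u)$, where $J\colon\X\to\N$ is
  lower-computable and $\sum_uJ(u)2^{-\abs{u}}<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G_s$, $w_s$, and $M_s$ be recursive nondecreasing approximations
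to $G$, $w$, and $M$. For a rational $\varepsilon>0$, we enumerate a
tree whose nodes carry strings as labels. Initially there is only the
node $\lambda$, with label $\lambda$. At stage $s$, each current leaf
$y$, with label $r$, makes the first of the following moves which
applies, if any.
\begin{itemize}
\item[(a)] If $r\in G_s$, create $y0$ and $y1$ with labels $r0$ and
  $r1$.
\item[(b)] If $\abs{y}<w_s(r)$, create $y0$ with label $r$.
\item[(c)] If $M_s(yb)>\varepsilon2^{-\abs{r}}$ for some bit $b$, take
  the least such $b$, \textit{abandon} $yb$, and create the other child
  of $y$ with label $r$.
\end{itemize}
Let $\mu_\varepsilon(y)=2^{-\abs{r}}$ if $y$ is created with label $r$,
and $\mu_\varepsilon(y)=0$ if $y$ is never created. This is a
continuous semi-measure, lower-computable uniformly in $\varepsilon$.
Hence $M\ge c_0\sum_{i\ge1}2^{-i}\mu_{4^{-i}}$ for some $c_0>0$. Fix
$i$ with $2^{2-i}\le c_0$, and put $\varepsilon=4^{-i}$ and
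$c=c_02^{-i}$. Then $M\ge c\mu_\varepsilon$ and $2\varepsilon\le c/2$.
From now on we use the tree for this $\varepsilon$.

Let $J(r)$ be the number of moves (c) made by nodes with label $r$. An
abandoned string is never created, while all its proper prefixes are.
So the abandoned strings form a prefix-free set, and their values of
$M$ sum to at most $1$. This gives
$\varepsilon\sum_rJ(r)2^{-\abs{r}}\le1$. In particular, each $J(r)$ is
finite.

Since (a) has priority, every $r\in\partial G$ occurs as a label. The
nodes with this label form a chain, and none of them makes move (a). If
$w(r)=\infty$, the chain is infinite and gives the atom in (i). If
$w(r)<\infty$, the chain contains finitely many moves (b) and (c), so
it has a last node $y_r$. As $y_r$ never moves, $\abs{y_r}\ge w(r)$ and
$M^+(y_r)\le2\varepsilon2^{-\abs{r}}$. This proves (ii). If $w$ is
identically $0$, the path to $y_r$ consists of $\abs{r}$ moves (a) and
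of all moves (c) made with labels $u\preceq r$. This proves (iii).
\end{proof}

\begin{lemma}\label{tree}
There is an r.e.\ tree $G_\tau$ such that, whenever $L(k)\le k$, every
string of length $k-L(k)$ is a suffix of some $r\in\partial G_\tau$
with $\abs{r}=k$.
\end{lemma}

\begin{proof}
Let $G_\tau=\{r: 0.r<\tau(\abs{r}+1)\}$, where $0.r$ is read as a
binary fraction. This is an r.e.\ tree because $\tau$ is a tail. If
$\abs{r}=k$ and $0.r\in[\tau(k+1),\tau(k))$, then
$r\in\partial G_\tau$. This interval has length at least $2^{-L(k)}$,
so it contains $2^{k-L(k)}$ consecutive multiples of $2^{-k}$. Their
last $k-L(k)$ digits take all possible values.
\end{proof}

To bound the number of atoms from above, we separate the effect of
splitting weight from the effect of losing it. For a function $\phi$ on
$[0,1]$, put $\hat\phi(a,b)=\phi(a)+\phi(b)-\phi(a+b)$ and
\begin{align*}
  \Gamma_n(\phi)&=\phi(M(\lambda))
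     +\sum_{\abs{x}<n}\hat\phi(M(x0),M(x1)),\\
  \Lambda_n(\phi)&=\sum_{\abs{x}<n}
     \bigl(\phi(M(x))-\phi(M^+(x))\bigr).
\end{align*}
Both are linear in $\phi$, and cancellation gives
\begin{equation}\label{split}
  \sum_{\abs{x}=n}\phi(M(x))=\Gamma_n(\phi)-\Lambda_n(\phi).
\end{equation}
If $\phi$ is concave and $\phi(0)=0$, then $\hat\phi$ is nonnegative
and nondecreasing in each argument. If $\phi$ is also computable, it
follows that the terms $\hat\phi(M(x0),M(x1))$ are lower-computable,
uniformly in $x$ and $\phi$.

\begin{theorem}\label{count}
Let $A(k)$ be the number of $X\in\XI$ with $M(X)\ge2^{-k}$. Then
$A(k)=\Theta(2^{k-L(k)})$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{force} (i) to $G_\tau$ and $w\equiv\infty$, and
choose $d\in\N$ with $2^{-d}\le c$. By Lemma \ref{tree},
$A(k+d)\ge2^{k-L(k)}$ for large $k$. The lower bound now follows from
Lemma \ref{propL} (ii).

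For the upper bound, let $\phi_k(u)=\min\{u,2^{-k}\}$ and
$t(k)=\lim_n\Gamma_n(\phi_k)$. Since $\phi_k$ is concave and
nondecreasing, $t$ is lower-computable. Also $t(0)=M(\lambda)\le1$. The
function $\chi=\phi_k-\phi_{k+1}$ is nonnegative and nondecreasing, and
equals $2^{-k-1}$ on $[2^{-k},1]$. Thus $\Lambda_n(\chi)\ge0$, and
\eqref{split} gives
\[
  \Gamma_n(\phi_k)-\Gamma_n(\phi_{k+1})\ge2^{-k-1}A(k)
\]
for all large $n$. Hence $t$ is a tail with
$t(k)-t(k+1)\ge2^{-k-1}A(k)$, and \eqref{tail} applies.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The power sum of a continuous universal probability}

In this section, we prove the lower bounds, construct the extremal
example, and then characterize the power sums. We first show that
$Z_N(M,q)$ must converge slowly.

\begin{lemma}\label{slow}
Let $q>0$ and $E_N=Z_N(M,q)-Z(M,q)$. There is $c>0$ such that the
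following hold for all $N,k\in\N$.
\begin{enumerate}
\item If $q>1$ and $C'(N\mid k)<k-L(k)$, then $E_N\ge c2^{-qk}$.
\item If $q\le1$, then $E_N\ge c2^{-K'(N)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In any application of Theorem \ref{force}, \eqref{loss} gives a
constant $c_1>0$ such that
\begin{equation}\label{deadends}
  E_N\ge c_1\sum_{r:\,\abs{y_r}\ge N}2^{-\bar q\abs{y_r}-q\abs{r}}.
\end{equation}

(i) Define $\psi$, partial recursive in $\hp$, as follows. If
$\abs{r}=k>L(k)$ and the last $k-L(k)$ bits of $r$ have the form
$0^i1p$, let $\psi(r)=V'(p,k)$. Take $w$ from Lemma \ref{limit} (ii),
and apply Theorem \ref{force} to $G_\tau$ and $w$. If
$C'(N\mid k)<k-L(k)$, then Lemma \ref{tree} provides
$r\in\partial G_\tau$ with $\abs{r}=k$ and $\psi(r)=N$. Then
$N\le w(r)<\infty$, so $y_r$ exists and $\abs{y_r}\ge N$. Its term in
\eqref{deadends} is $c_12^{-qk}$.

(ii) The set $Q=\{px: U'(p)\text{ is defined and }\abs{x}=U'(p)\}$ is
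prefix-free and r.e.\ in $\hp$. Take $v$ from Lemma \ref{limit} (i),
and consider the r.e.\ tree
\[
  G=\{r: v(u)\ge\abs{r}\text{ for all }u\preceq r\}.
\]
A string with no prefix in $Q$ belongs to $G$, while all sufficiently
long extensions of an element of $Q$ do not. Hence, if $U'(p)=N$, every
$X\in[p]$ has exactly one prefix in $\partial G$, and this prefix has
length at least $\abs{p}+N$.

Apply Theorem \ref{force} to $G$ and $w\equiv0$, and put
$H(X)=\sum_nJ(X_n)$. Then $\int H<\infty$, and $\int_{[p]}H$ is a
lower-computable function of $p$. Since the domain of $U'$ is
prefix-free, the coding theorem in $\hp$ gives $b>0$ with
\[
  \sum_{U'(p)=N}\int_{[p]}H\le b\,2^{-K'(N)}\quad\text{for all }N.
\]
Let $p$ be a shortest program for $N$. By Markov's inequality, $H\le2b$
on at least half of $[p]$. By Theorem \ref{force} (iii), the strings
$r\in\partial G$ with $p\preceq r$ and $\abs{y_r}\le\abs{r}+2b$
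therefore satisfy $\sum_r2^{-\abs{r}}\ge2^{-\abs{p}-1}$. Each of them
has $\abs{y_r}\ge N$ and, as $\bar q+q=1$, contributes at least
$c_12^{-2b-\abs{r}}$ to \eqref{deadends}. Thus
$E_N\ge c_12^{-2b-1-K'(N)}$.
\end{proof}

\begin{theorem}\label{lower}
Let $q>0$ be computable, and let $\alpha=Z(M,q)$. Then $0<\alpha<1$ and
the following hold.
\begin{enumerate}
\item If $q>1$, then $C'(\alpha_n\mid n)\ge n/q-L(n)-O(1)$, and
  consequently
  \[
    K(\alpha_n)\ge n/q+K(n)-L(n)-O(1).
  \]
\item If $q\le1$, then $\alpha$ is $2$-random.
\end{enumerate}
\end{theorem}

\begin{proof}
We know that $\alpha>0$, and Lemma \ref{slow} gives $E_0>0$, so
$\alpha<1$. Given $\alpha_n$, we can use $\hp$ to find $N$ with
$Z_N(M,q)<0.\alpha_n+2^{1-n}$. Then $E_N<2^{1-n}$. Let $c$ be as in
Lemma \ref{slow}.

(i) Fix $d\in\N$ with $c2^{qd}\ge2$, and for large $n$ put
$k=\lfloor n/q\rfloor-d$. Then $E_N<c2^{-qk}$, and so
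$C'(N\mid k)\ge k-L(k)$. Since $k$ and $O(1)$ further bits determine
$n$, we have $C'(N\mid k)\le C'(\alpha_n\mid n)+O(1)$. Lemma
\ref{propL} gives $L(k)=L(n)+O(1)$, and the first inequality follows.

By the coding theorem, $\sum_{\abs{x}=n}2^{-K(x)}=O(2^{-K(n)})$. Using
$\hp$, list the strings of length $n$ in nondecreasing order of $K$.
The position of $x$ in this list is $O(2^{K(x)-K(n)})$. Hence
\begin{equation}\label{CK}
  C'(x\mid n)\le K(x)-K(n)+O(1)\qquad(\abs{x}=n),
\end{equation}
which yields the second inequality.

(ii) We have $c2^{-K'(N)}\le E_N<2^{1-n}$. Therefore
$K'(\alpha_n)\ge K'(N)-O(1)\ge n-O(1)$.
\end{proof}

Next, we ask whether Theorem \ref{lower} (i) is sharp. The usual
examples do not decide this. Suppose that $M$ is a mixture, with
positive weights, of all lower-computable continuous semi-measures. One
of its components is given by $\mu(0^k)=Z_k(M,1)$ and $\mu=0$
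elsewhere. Since $M^+(0^k)\ge M(0^\infty)>0$, the terms $x=0^k$ of
\eqref{loss} transfer the estimate of Lemma \ref{slow} (ii) from $1$ to
every $q>1$. So $Z(M,q)$ is $2$-random for all computable $q>1$.

The extremal example is obtained by rounding all atoms to powers of
two. It plays the role which $2^{-K(s)}$ plays in \cite{T02,T08}.

\begin{theorem}\label{example}
There is a continuous universal probability $\Mo$ such that, for every
computable $q>1$, the number $\beta=Z(\Mo,q)$ satisfies
\[
  C'(\beta_n\mid n)=n/q-L(n)+O(1).
\]
\end{theorem}

\begin{proof}
Fix any $M$, and consider the r.e.\ trees $T_k=\{x: M(x)>2^{-k}\}$. The
function $g(x)=\max\{2^{-k}: x\in T_k\}$ is lower-computable and
nonincreasing along paths, and $M/2\le g\le M$. Define
\[
  \Mo(x)=\sup_P\sum_{y\in P}g(y),
\]
where $P$ ranges over the finite prefix-free sets of strings
$y\succeq x$. Then $\Mo$ is a lower-computable continuous semi-measure
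with $g\le\Mo\le M$. In particular it is universal.

Let $X\in\XI$, and let $P$ be as above for $x=X_n$. At most one element
of $P$ is a prefix of $X$, and it contributes at most $g(X_n)$. The
other elements are incomparable with a long prefix of $X$, so together
they contribute at most $M(X_n)-M(X)$, which tends to $0$. Hence
$\Mo(X)=\lim_ng(X_n)$. This is $0$ or a power of two, and it is at
least $2^{-k}$ exactly when $X$ is a path through $T_k$. Let $a(k)$ be
the number of infinite paths through $T_k$. By \eqref{atomsum},
\[
  \beta=(1-2^{-q})\sum_ka(k)2^{-qk}.
\]

By Theorem \ref{count}, there is $b\in\N$ such that $a(k)\le B(k)$ for
all $k$, where $B(k)=\lfloor b2^{k-L(k)}\rfloor$. The tree $T_k$ has
finitely many leaves and infinite paths, so its number of nodes of
length $n$ is eventually $a(k)$. Thus $a(k)\le j$ holds if and only if
$T_k$ has at most $j$ nodes of each sufficiently large length. This is
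a $\Sigma^0_2$ condition. Hence $\{(k,j): a(k)\le j<B(k)\}$ is r.e.\ in
$\hp$. Enumerating it without repetition, we obtain a sequence
$k_0,k_1,\dotsc$, recursive in $\hp$, in which each $k$ occurs exactly
$B(k)-a(k)$ times. Then
\begin{equation}\label{beta}
  \beta=\gamma-(1-2^{-q})\sigma,\qquad \sigma=\sum_i2^{-qk_i},
\end{equation}
where $\gamma=(1-2^{-q})\sum_kB(k)2^{-qk}$ is computable in $\hp$. The
sequence is infinite, since $\beta$ is not computable in $\hp$ by
Theorem \ref{lower}.

Given $n$, put $k=\lfloor n/q\rfloor$ and
\[
  \xi=\sum_i\min\{1,2^{-q(k_i-k)}\}.
\]
By Lemma \ref{propL} (ii), $B(j)=O((\abs{j-k}+1)^2\,2^{j-L(k)})$. Since
$q>1$, it follows that
\[
  \xi\le\sum_jB(j)\min\{1,2^{-q(j-k)}\}=O(2^{k-L(k)}).
\]
So the integer $\lceil\xi\rceil$ can be written with $k-L(k)+O(1)$
bits. Given this integer, $n$, and $\hp$, add up terms of $\xi$ until
their sum exceeds $\lceil\xi\rceil-1$. The remaining terms have sum
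less than $1$. Therefore all of them have $k_i>k$, and the
corresponding terms of $\sigma$ have sum less than $2^{-qk}$. We thus
know $\beta$ to within $O(2^{-n})$, and $O(1)$ further bits determine
$\beta_n$. By Lemma \ref{propL} (iii), this proves the upper bound. The
lower bound is Theorem \ref{lower} (i).
\end{proof}

As a consequence, \eqref{tadaki} survives relativization to $\hp$ only
with a loss of $(1+o(1))\log n$.

\begin{corollary}\label{logloss}
Let $q>1$ be computable.
\begin{enumerate}
\item For every $M$, the number $\alpha=Z(M,q)$ satisfies
  $K'(\alpha_n)\ge n/q-\log n-O(\log\log n)$.
\item The number $\beta=Z(\Mo,q)$ satisfies $K'(\beta_n)\le n/q+O(1)$
  for all $n$, and $K'(\beta_n)\le n/q-\log n$ for infinitely many $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Use Theorem \ref{lower} (i) and
$L(n)\le K(n)+O(1)\le\log n+O(\log\log n)$.

(ii) The bound on program length in Theorem \ref{example} is computable
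from $n$ and $\hp$. Pad the program to a fixed length just above this
bound, and precede it with a shortest $U'$-program for $n$. This gives
$K'(\beta_n)\le K'(n)+n/q-L(n)+O(1)$. Now use Lemma \ref{propL} (i) and
(iv).
\end{proof}

The next theorem shows that, apart from right-computability in $\hp$,
Theorem \ref{lower} is the only restriction on a power sum. For $q>1$,
the proof adapts the waiting argument of Ku\v{c}era and Slaman
\cite{KS01} to the bound \eqref{main}. It then adjusts a single atom,
as Tadaki \cite{T08b} does in the discrete case.

\begin{theorem}\label{char}
Let $q>0$ be computable, and let $\alpha\in(0,1)$ be right-computable
in $\hp$.
\begin{enumerate}
\item If $q>1$, then $\alpha=Z(M,q)$ for some $M$ if and only if
  $C'(\alpha_n\mid n)\ge n/q-L(n)-O(1)$.
\item If $q\le1$, then $\alpha=Z(M,q)$ for some $M$ if and only if
  $\alpha$ is $2$-random.
\end{enumerate}
\end{theorem}

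\begin{proof}
The ``only if'' parts are Theorem \ref{lower}.

(i) We keep the notation of the proof of Theorem \ref{example}. Let
$1>u_0>u_1>\dotsb$ be rationals, recursive in $\hp$, which converge to
$\alpha$. For a parameter $e\in\N$, put $n_i=\lceil qk_i\rceil+e$. Let
$s_0=0$, and let $s_{i+1}$ be the least $s$ with
$u_s<u_{s_i}-2^{-n_i}$.

Suppose that $s_i$ is defined but $s_{i+1}$ is not, and write $k=k_i$
and $n=n_i$. Then $u_{s_i}-2^{-n}\le\alpha<u_{s_i}$. The numbers $n$
and $e$ determine $k$. The index $i$ is then determined by the number
of occurrences of $k$ among $k_0,\dots,k_i$, which is at most $B(k)$.
From $i$ and $e$, the oracle computes $u_{s_i}$. Hence
\[
  C'(\alpha_n\mid n)\le k-L(k)+2\log(e+1)+O(1).
\]
On the other hand, the hypothesis and Lemma \ref{propL} give
\[
  C'(\alpha_n\mid n)\ge k+e/q-L(k)-2\log(e+1)-O(1).
\]
The constants are independent of $e$ and $i$. So we can fix $e$ so
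large that every $s_i$ is defined.

For computable $\eta\in(0,2^{-e-1}]$ we have
$u_{s_i}-u_{s_{i+1}}>\eta2^{-qk_i}$. Thus
$u_{s_i}+\eta\sum_{j<i}2^{-qk_j}$ decreases to $\alpha+\eta\sigma$. By
\eqref{beta}, $\alpha-\varepsilon^q\beta$ is right-computable in $\hp$
for every sufficiently small rational $\varepsilon>0$.

The number $g_0=\Mo(0^\infty)$ is rational. Hence
\[
  z=\bigl(\alpha-\varepsilon^q\beta+(\varepsilon g_0)^q\bigr)^{1/q}
    -\varepsilon g_0
\]
is right-computable in $\hp$. As $\varepsilon\to0$ it tends to
$\alpha^{1/q}$, so we may assume $0<z<1-\varepsilon$. By Lemma
\ref{limit} (iii) and truncation, some tail $t\le1-\varepsilon$
converges to $z$. Define a continuous universal probability by
\begin{equation}\label{addatom}
  M(x)=\begin{cases}
    \varepsilon\Mo(x)+t(\abs{x})&\text{if }x=0^{\abs{x}},\\
    \varepsilon\Mo(x)&\text{otherwise.}
  \end{cases}
\end{equation}
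By \eqref{atomsum},
$Z(M,q)=\varepsilon^q\beta-(\varepsilon g_0)^q+(\varepsilon g_0+z)^q
=\alpha$.

(ii) By Theorem \ref{solovay} (ii), there is a rational
$\varepsilon\in(0,1)$ such that
$\varepsilon^q<\alpha<(1-\varepsilon)^q$ and
$\alpha-\varepsilon^qZ(\Mo,q)$ is right-computable in $\hp$. Put
$f(x)=\varepsilon2^{\abs{x}}\Mo(x)$. Since $f(x0)+f(x1)\le2f(x)$, the
average of $\chi(f(x))$ over $\abs{x}=n$ is nonincreasing in $n$ for
every nondecreasing concave function $\chi$. In particular, for
$z\ge0$,
\[
  \Phi_n(z)=2^{-n}\sum_{\abs{x}=n}(f(x)+z)^q
\]
converges to a limit $\Phi(z)\ge z^q$, and
$\Phi(0)=\varepsilon^qZ(\Mo,q)$. We have
\begin{equation}\label{holder}
  \abs{\Phi_n(z)-\Phi_n(z')}\le\abs{z-z'}^q,
\end{equation}
so $\Phi$ is continuous. It is also nondecreasing, concave, and
unbounded, and hence strictly increasing. As
$\Phi(0)<\alpha<\Phi(1-\varepsilon)$, there is a unique
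$z\in(0,1-\varepsilon)$ with $\Phi(z)=\alpha$.

We claim that $z$ is right-computable in $\hp$. For rational $u\ge0$,
the function $\chi(y)=y^q-(y+u)^q$ is nondecreasing and concave on
$[0,\infty)$. So $\Phi_n(u)-\Phi_n(0)$ is nondecreasing in $n$, and
$\Phi(u)-\Phi(0)$ is left-computable in $\hp$, uniformly in $u$. Now
$u>z$ is equivalent to
\[
  \Phi(u)-\Phi(0)>\alpha-\varepsilon^qZ(\Mo,q),
\]
and this condition is r.e.\ in $\hp$. The claim follows.

Take a tail $t\le1-\varepsilon$ which converges to $z$, and put
$M(x)=\varepsilon\Mo(x)+t(\abs{x})2^{-\abs{x}}$. This is a continuous
universal probability. By \eqref{holder}, $Z_n(M,q)=\Phi_n(t(n))$
converges to $\Phi(z)=\alpha$.
\end{proof}

In particular, the coefficient $1/q$ cannot be increased even for
complexity without an oracle.

\begin{corollary}\label{degree}
Let $q>1$ and $D\in[1/q,1]$ be computable. Then there is $M$ such that
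$Z(M,q)$ is weakly Chaitin $D$-random and $D$-compressible.
\end{corollary}

\begin{proof}
Let $\omega=Z(\Mo,1)$, which is $2$-random. For $j\in\N$, the union of
the sets $[x]$ with $C'(x\mid\abs{x})<\abs{x}-L(\abs{x})-j$ has measure
at most $\sum_k2^{-L(k)-j}\le2^{-j}$. These unions form a Martin-L\"of
test in $\hp$. Hence $C'(\omega_k\mid k)\ge k-L(k)-O(1)$.

Let $\alpha\in(0,1)$ have the $i$th digit of $\omega$ in position
$\lceil i/D\rceil$, and zeros elsewhere. This spreading of digits
preserves order, so $\alpha$ is right-computable in $\hp$. Given $n$,
the strings $\alpha_n$ and $\omega_{\lfloor Dn\rfloor}$ determine each
other. So $\alpha$ is $D$-compressible, and
$C'(\alpha_n\mid n)\ge Dn-L(n)-O(1)$ by Lemma \ref{propL} (iii). It is
a power sum by Theorem \ref{char} (i), and weakly Chaitin $D$-random by
\eqref{CK} and Lemma \ref{propL} (i).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
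\section{The Tsallis entropy of a continuous universal probability}

For positive $q\ne1$, put $F(u)=(u-u^q)/(q-1)$. With the definition of
\cite{T08}, the Tsallis entropy of $M$ on the strings of length $n$ is
$\sum_{\abs{x}=n}F(M(x))$. If $q<1$, this is asymptotic to
$2^{(1-q)n}Z(M,q)/(1-q)$. So, for computable $q$, Theorem \ref{char}
(ii) describes the possible leading coefficients of its divergence. If
$q>1$, it converges to
\[
  S_q(M)=\frac{Z(M,1)-Z(M,q)}{q-1}.
\]
The function $F$ increases up to $u_q=q^{1/(1-q)}$ and decreases
afterwards. In the discrete case, the Tsallis entropy for computable
$q>1$ is random if no value of $m$ exceeds $u_q$, and it can be rational
otherwise \cite[Theorems 12 and 13]{T08}. Here the randomness does
improve by a full jump.

\begin{theorem}\label{tsallis}
Let $q>1$ be computable.
\begin{enumerate}
\item If $M(X)<u_q$ for all $X\in\XI$, then $S_q(M)$ is
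  right-computable in $\hp$ and $2$-random.
\item For every $u\in(u_q,1)$ there is $M$ such that $M(X)<u$ for all
  $X\in\XI$ and $S_q(M)$ is rational.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The tree $\{x: M(x)\ge u_q\}$ has no infinite path, so it is
finite. Hence there are $n_0$ and $u<u_q$ with $M(x)\le u$ whenever
$\abs{x}\ge n_0$. Choose a rational $\kappa$ with $0<\kappa\le F'(u)$,
and put $\phi(y)=F(y)-\kappa y$. This function is computable, concave,
and Lipschitz on $[0,1]$. It is nondecreasing on $[0,u]$, and
$\phi(0)=0$.

The left-hand side of \eqref{split} converges to
$S_q(M)-\kappa Z(M,1)$. The sequence $\Lambda_n(\phi)$ converges, since
$\sum_x(M(x)-M^+(x))\le1$. It is nondecreasing for $n\ge n_0$, so its
limit is left-computable in $\hp$. It follows that $\Gamma_n(\phi)$
converges too. Its limit is the sum of $\phi(M(\lambda))$ and a
left-computable number, and so is computable in $\hp$. Therefore
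$S_q(M)-\kappa Z(M,1)$ is right-computable in $\hp$. The result follows
from Theorem \ref{lower} (ii) and Theorem \ref{solovay} (i).

(ii) We use the device of \cite[Theorem 13]{T08}. Choose a positive
rational $\varepsilon<\min\{u_q,1-u\}$, and put $g_0=\Mo(0^\infty)$. By
(i), $\zeta=S_q(\varepsilon\Mo)-F(\varepsilon g_0)$ is right-computable
in $\hp$. Choose $v\in(u_q,u)$ such that $\zeta+F(v)$ is rational. Then
$F(v)$ is left-computable in $\hp$. As $F$ is strictly decreasing on
$(u_q,1)$, the number $v$ is right-computable in $\hp$. Define $M$ by
\eqref{addatom}, using a tail $t\le1-\varepsilon$ with limit
$v-\varepsilon g_0$. Then $M(0^\infty)=v$, all other atoms have mass at
most $\varepsilon$, and $S_q(M)=\zeta+F(v)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For each computable $q>0$, we have determined which real numbers are
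power sums of continuous universal probabilities. For $q>1$, Tadaki's
bound rises by one Turing jump with a logarithmic loss, and the size of
the loss is fixed by the number of atoms. The probability $\Mo$ is
extremal relative to $\hp$ for all computable $q>1$ at once, whereas
the one in Corollary \ref{degree} depends on $q$. We do not know
whether a single $M$ can make $Z(M,q)$ $1/q$-compressible, without an
oracle, for all computable $q>1$.

\begin{thebibliography}{99}

\bibitem{BCP17a}
G. Barmpalias, D. Cenzer, and C. P. Porter, ``Random numbers as
probabilities of machine behaviour,'' \textit{Theoret. Comput. Sci.},
vol.~673, 2017. arXiv:1605.05838.

\bibitem{BCP17b}
G. Barmpalias, D. Cenzer, and C. P. Porter, ``The probability of a
computable output from a random oracle,'' \textit{ACM Trans. Comput.
Log.}, vol.~18, 2017. arXiv:1612.08537.

\bibitem{BDC01}
V. Becher, S. Daicz, and G. Chaitin, ``A highly random number,'' in
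\textit{Combinatorics, Computability and Logic}, Springer, 2001.

\bibitem{BFNP05}
V. Becher, S. Figueira, A. Nies, and S. Picchi, ``Program size
complexity for possibly infinite computations,'' \textit{Notre Dame J.
Formal Logic}, vol.~46, 2005.

\bibitem{BHPS17}
L. Bienvenu, R. H\"olzl, C. P. Porter, and P. Shafer, ``Randomness and
semi-measures,'' \textit{Notre Dame J. Formal Logic}, vol.~58, 2017.
arXiv:1310.5133.

\bibitem{CHKW01}
C. S. Calude, P. H. Hertling, B. Khoussainov, and Y. Wang,
``Recursively enumerable reals and Chaitin $\Omega$ numbers,''
\textit{Theoret. Comput. Sci.}, vol.~255, 2001.

\bibitem{DH10}
R. G. Downey and D. R. Hirschfeldt, \textit{Algorithmic Randomness and
Complexity}. Springer, 2010.

\bibitem{DHN02}
R. G. Downey, D. R. Hirschfeldt, and A. Nies, ``Randomness,
computability, and density,'' \textit{SIAM J. Comput.}, vol.~31, 2002.

\bibitem{FG06}
M. Ferbus-Zanda and S. Grigorieff, ``Kolmogorov complexities
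$K_{\max}$, $K_{\min}$ on computable partially ordered sets,''
\textit{Theoret. Comput. Sci.}, vol.~352, 2006.

\bibitem{G83}
P. G\'acs, ``On the relation between descriptional complexity and
algorithmic probability,'' \textit{Theoret. Comput. Sci.}, vol.~22,
1983.

\bibitem{KS01}
A. Ku\v{c}era and T. A. Slaman, ``Randomness and recursive
enumerability,'' \textit{SIAM J. Comput.}, vol.~31, 2001.

\bibitem{S64}
R. J. Solomonoff, ``A formal theory of inductive inference, Part I,''
\textit{Inform. and Control}, vol.~7, 1964.

\bibitem{T02}
K. Tadaki, ``A generalization of Chaitin's halting probability $\Omega$
and halting self-similar sets,'' \textit{Hokkaido Math. J.}, vol.~31,
2002.

\bibitem{T08}
K. Tadaki, ``The Tsallis entropy and the Shannon entropy of a universal
probability,'' 2008. arXiv:0805.0154.

\bibitem{T08b}
K. Tadaki, ``Equivalent characterizations of partial randomness for a
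recursively enumerable real,'' 2008. arXiv:0805.2691.

\bibitem{WSH11}
I. Wood, P. Sunehag, and M. Hutter, ``(Non-)equivalence of universal
priors,'' 2011. arXiv:1111.3854.

\bibitem{ZL70}
A. K. Zvonkin and L. A. Levin, ``The complexity of finite objects and
the development of the concepts of information and randomness by means
of the theory of algorithms,'' \textit{Russian Math. Surveys}, vol.~25,
no.~6, 1970.

\end{thebibliography}

\end{document}
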